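\documentclass[11pt]{article}
\usepackage[top=0.80in,bottom=0.80in,left=0.95in,right=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\nc}{n_{\mathrm c}}
\newcommand{\xc}{x_{\mathrm c}}
\title{When more advance capacity information stops paying:\\a quantile rule and a critical horizon for light-tailed demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
We study the long-run average cost of a backlogged inventory system whose capacities are announced $n$ periods ahead. Demands and capacities are independent iid sequences. Capacity is bounded, nondegenerate and larger than demand on average, and demand satisfies a Cram\'er condition. We prove that an explicit rule built from $n+1$ newsvendor quantiles is optimal up to an additive $O(h)$, where $h$ is the holding cost, uniformly in $n$ and in the backlog cost $b$. As $L=\log(1+b/h)\to\infty$, the optimal cost is $h\max\{L/\gamma-\pi n,\,L/\beta\}+O(h\sqrt L)$, with explicit constants $\gamma,\beta,\pi$. To leading order, every announced period saves the same amount up to a critical horizon, and further notice saves nothing. We identify a square-root correction at that horizon and a cube-root correction beyond it. The rule obeys the temporal ordering conjectured by Jak\v{s}i\v{c} et al. Wang and Dong showed that optimal targets can violate this ordering; in the present model, imposing it costs only $O(h)$.
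\end{abstract}

\section{Introduction}
A manufacturer with advance capacity information (ACI) can build stock when a shortage of supply is announced and hold less at other times. Three questions follow: how the announcements should set the inventory target, how much they save, and how far ahead they should reach. Jak\v{s}i\v{c} et al.\ \cite{Journal} proved that an optimal policy orders toward a target that depends on the $n$ announced capacities. This target solves a dynamic program whose dimension grows with $n$. They studied the savings numerically and found that limited visibility yields most of the benefit.

They also conjectured that an earlier capacity loss raises the target at least as much as an equal later loss. Wang and Dong \cite{WD} disproved this conjecture. In their three-period experiment, a planner who enforces the conjectured order can forfeit the whole value of knowing when a loss will occur. They name long horizons, general demand and partial forecasts of independent capacities as open directions. We take up all three. We determine what a rolling window of ACI is worth, and how much of that value remains available under the conjectured order.

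For example, let demand be 0 or 2 and capacity be 1 or 2, with equal probabilities. Let $h$ and $b$ be the holding and backlog costs, and let $L=\log(1+b/h)$ be large. Without ACI the optimal average cost is about $1.135\,hL$. A window of $n$ periods saves about $0.107\,hn$ until $n$ approaches $2.94\,L$. The savings then stop, and for all substantially longer windows the cost is about $h(0.821\,L+0.776\,L^{1/3})$. A rule that respects the conjectured order attains all these costs.

We prove four results. The first three assume iid bounded random capacity and iid light-tailed demand, as specified in Assumption A below. First, a rule with one newsvendor quantile for each date in the window is within $O(h)$ of the optimal average cost, for every $b$ and $n$ (Theorem~\ref{thm:main}). Second, for large $b/h$ the horizons fall into three regimes: linear savings, a Gaussian transition at an explicit critical horizon, and saturation with a cube-root correction (Theorem~\ref{thm:phase}). Third, the conjectured order forfeits a vanishing fraction of the value of ACI as $n$ and $b/h$ both grow (Proposition~\ref{prop:order}). Fourth, under discounting the order costs $O(h\log(n+1))$ per period, for bounded capacity, any demand with finite positive mean and any utilization (Proposition~\ref{prop:general}).

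Without ACI, the optimal capacitated base-stock level \cite{FZ} is a quantile of the shortfall distribution \cite{Tayur}, and Glasserman \cite{Glasserman} obtained its logarithmic growth in $b/h$. This is the case $n=0$ of our results. With ACI, Jak\v{s}i\v{c} and Rusjan \cite{JR} proposed a heuristic and evaluated it numerically. Levi et al.\ \cite{Levi} gave a factor-two guarantee for capacitated systems with very general demand forecasts. Our cost accounting is related to their forced backlogging costs, but a factor of two is too coarse to determine the value of information.

The closest results on that value concern advance demand information in capacitated systems \cite{OW}. Wijngaard \cite{Wijngaard} and Wijngaard and Karaesmen \cite{WK} found savings proportional to the customer order lead time below a threshold. Glasserman and Wang \cite{GW} proved a linear trade-off between lead time and inventory at high fill rates, and Toktay and Wein \cite{TW} analyzed forecast-corrected base-stock policies in heavy traffic. In our model only one of two sources of risk is announced. The other source sets a floor on cost, and we control the optimum over all policies on both sides of the resulting threshold. Critical lookahead windows also occur in admission control \cite{SSX,Xu}. Cube-root corrections for a random walk with a curved mean go back to Barbour \cite{Barbour} and Daniels and Skyrme \cite{DS}.

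Section~\ref{sec:model} defines the model and the rule. Section~\ref{sec:rule} proves near-optimality, and Section~\ref{sec:phase} classifies the horizons and explains the mechanism. Section~\ref{sec:order} treats the cost of the temporal order, and Section~\ref{sec:conclusion} concludes. The quantile calculations are in Appendix~\ref{app:quantiles}.

\section{Model and motivating examples}\label{sec:model}
\subsection{Model formulation}
We use the stationary version of the model of \cite{Journal}, with immediate delivery and no ordering cost. Demands $(D_t)$ and capacities $(Q_t)$ are independent sequences of iid nonnegative variables, indexed for convenience by all integers. Net inventory starts at $X_1=0$. In period $t\ge1$ the planner knows $D_1,\dots,D_{t-1}$ and $Q_1,\dots,Q_{t+n}$, and chooses a post-order level $Y_t\in[X_t,X_t+Q_t]$. Then $X_{t+1}=Y_t-D_t$, and the period costs $\ell(X_{t+1})$, where
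\[
 \ell(x)=hx_++b(-x)_+,\qquad h,b>0 .
\]
Write $B_t=(-X_{t+1})_+$ for the backlog. Let $C_n$ be the infimum of $\limsup_N N^{-1}\sum_{t\le N}\EE\ell(X_{t+1})$ over all policies. It is nonincreasing in $n$. Put
\[
 r=1+b/h,\quad L=\log r,\quad \mu=\EE D,\quad \nu=\EE Q,\quad \sigma^2=\operatorname{Var}Q,\quad \Lambda(\theta)=\log\EE e^{\theta D}.
\]

\paragraph{Assumption A.} Capacity satisfies $0\le Q\le\bar q$, $\sigma^2>0$ and $\mu<\nu$. There is $\beta>0$ with $\Lambda(\beta)=\nu\beta$, and $\Lambda$ is finite in a neighborhood of $\beta$.

\medskip
When $0<\mu<\nu$, the demand condition holds for Poisson, geometric and gamma laws, and for every bounded law with $\PP(D>\nu)>0$. It forces $D$ to be nondegenerate. Assumption A is in force everywhere except in Proposition~\ref{prop:general}. The letters $M$ and $\epsilon$ denote positive constants that may change between occurrences. They, and the constants in $O(\cdot)$, depend only on the laws of $D$ and $Q$.

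The convex function $\log\EE e^{\theta(D-Q)}$ vanishes at 0 with negative slope, and is positive at $\beta$ by Jensen's inequality. Let $\gamma\in(0,\beta)$ be its positive root, and define the positive constants
\begin{equation}\label{eq:constants}
 \pi=\nu-\frac{\Lambda(\gamma)}{\gamma},\quad
 d=\Lambda'(\beta)-\nu,\quad
 x_*=\frac1{\beta d},\quad
 \xc=\frac1\pi\Bigl(\frac1\gamma-\frac1\beta\Bigr),\quad
 \zeta=\frac{\chi\,(\sigma^4\Lambda''(\beta))^{1/3}}{d}.
\end{equation}
Here $\chi=\EE\max_{u\in\mathbb R}(\mathcal W(u)-u^2/2)=0.99619\ldots$ for a two-sided standard Brownian motion $\mathcal W$; see \cite[Eq.~(2.5)]{JLM}. We call $\nc=\xc L$ the critical horizon.

\subsection{The quantile rule}
A target function $s$ on $[0,\bar q]^n$ defines the policy
\[
 Y_t=\max\{X_t,\min\{s_t,X_t+Q_t\}\},\qquad s_t=s(Q_{t+1},\dots,Q_{t+n}).
\]
With $e_i$ the $i$th unit vector, we call $s$ \emph{ordered} if
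\begin{equation}\label{eq:ordered}
 s(q)\le s(q-\eta e_j)\le s(q-\eta e_i)\le s(q)+\eta
 \qquad(i\le j,\ 0\le\eta\le\min\{q_i,q_j\}).
\end{equation}
The middle inequality is Conjecture 1 of \cite{Journal}, and the outer two are its Conjecture 2.

Write $D[i,j]=D_i+\dots+D_j$ and likewise $Q[i,j]$, with empty sums equal to zero. Set
\[
 S_k=D[0,k],\qquad A_k=Q[1,k],\qquad W_k=k\nu-A_k,\qquad R_k=D[0,k]-Q[n+1,k].
\]
Thus $R_k$ is the part of the net requirement through date $k$ that is unknown at date 0. Let $U_k=S_k$ for $k<n$, and let $U_n=\sup_{k\ge n}R_k$. Then $U_n=S_n+Z$, where $Z$ is independent of $S_n$ and is the maximum of a random walk with steps $D-Q$. All $U_k$ are independent of $Q_1,\dots,Q_n$. The \emph{quantile rule} uses the target
\begin{equation}\label{eq:rule}
 s(q)=\max_{0\le k\le n}\{c_k-q_1-\dots-q_k\},\qquad c_k=\min\{x:\PP(U_k>x)\le1/r\}.
\end{equation}
At every date in the window, stock plus announced capacity must cover the $b/(b+h)$ quantile of cumulative demand. The last date also covers the shortfall arising beyond the window.

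A loss of $\eta$ in coordinate $i$ raises exactly the terms with $k\ge i$ by $\eta$, so the rule is ordered. Also $s\ge c_0\ge0$. From now on $s_t$ refers to \eqref{eq:rule}. We denote the average cost of the rule by $C_n^{\mathrm q}$ and its mean target by $m_n=\EE s_0$.

\subsection{Two examples}
Take the demand of \cite{WD}, equal to 0 or 2 with probability $1/2$ each, and let $\nu=3/2$. Then $e^{\beta/2}$ is the real root of $w^3=w^2+w+1$. The two capacity laws in Table~\ref{tab:examples} give $e^\gamma=1+\sqrt2$ and $e^\gamma=\sqrt3$. By Theorem~\ref{thm:phase}, they have different leading costs without ACI and the same leading cost with enough of it. The more variable supplier must give longer notice to reach that level.
\begin{table}[H]
\centering
\caption{Constants for fair two-point demand. The last column is the limiting fraction of cost saved by a long window.}\label{tab:examples}
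\begin{tabular}{lrrrrrr}
\toprule
Capacity law & $1/\gamma$ & $1/\beta$ & $\pi$ & $\xc$ & $\zeta$ & $1-\gamma/\beta$\\\midrule
1 or 2, probabilities $1/2,1/2$ & 1.135 & 0.821 & 0.107 & 2.94 & 0.78 & 27.7\%\\
0 or 2, probabilities $1/4,3/4$ & 1.820 & 0.821 & 0.238 & 4.20 & 1.61 & 54.9\%\\\bottomrule
\end{tabular}
\end{table}

\section{Near-optimality of the quantile rule}\label{sec:rule}
\subsection{Quantile estimates}
We first locate the dates that can determine the target. Fix $\theta_1>\beta$ in the interior of the domain of $\Lambda$. Put $H(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$, $x_0=1/H(\theta_1)$ and $x_\gamma=1/H(\gamma)$, and define
\begin{equation}\label{eq:f}
 f(x)=\min_{\gamma\le\theta\le\theta_1}\frac{1+x\Lambda(\theta)}{\theta}-\nu x,\qquad x_0\le x\le x_\gamma .
\end{equation}
Appendix~\ref{app:profile} shows that $f$ is smooth, that $f''\le-\epsilon$, and that
\begin{equation}\label{eq:shape}
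 x_0<x_*<\xc<x_\gamma,\qquad f(x_*)=1/\beta,\qquad f'(x_*)=0,\qquad f''(x_*)=-d^3/\Lambda''(\beta).
\end{equation}
Fix $x_1\in(\xc,x_\gamma)$ and let $\cI=\{k<n:x_0L\le k+1\le x_1L\}$. The set of \emph{active dates} is $\cA=\cI\cup\{n\}$ if $n+1\le x_1L$, and $\cA=\cI$ otherwise. For large $L$, put $L'=L-\frac12\log L$ and $k_*=\lfloor x_*L'\rfloor-1$, and define
\begin{equation}\label{eq:a}
 a_k=(k+1)\nu+L'f\Bigl(\frac{k+1}{L'}\Bigr)\quad(k\in\cI),\qquad
 a_n=\frac{L+(n+1)\Lambda(\gamma)}{\gamma}.
\end{equation}

\begin{lemma}[Active dates]\label{lem:quantiles}
There are constants $v$ and $L_0$ such that the following hold for all $L\ge L_0$ and all $n$.
\begin{enumerate}
\item[(a)] For $k\in\cA$, we have $r\PP(U_k>a_k-v)\ge4$, and $r\PP(U_k>a_k+y)\le Me^{-\gamma y}$ for $y\ge-v$. In particular $a_k-v\le c_k\le a_k+M$.
\item[(b)] On $\cI$ the sequence $a_k$ is concave, with increments at least $\Lambda(\gamma)/\gamma>0$.
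\item[(c)] The set $\cA$ is nonempty and $m_n=\EE\max_{k\in\cA}(a_k-A_k)+O(1)$. For $k\in\{0,\dots,n\}\setminus\cA$,
\[
 r\,\EE(U_k-A_k-s_0)_+\le Me^{-\epsilon(L+k)}.
\]
\end{enumerate}
\end{lemma}
The proof, by exponential change of measure, is in Appendix~\ref{app:quantiles}.

\subsection{Excess stock and backlog}
Three difficulties separate these estimates from a cost guarantee. Stock cannot be returned when the target falls. The rule accepts a stockout probability $1/r$ at each of many dates. Finally, a lower bound must avoid charging one backlog to several earlier decisions. The next three lemmas address these points in turn.

\begin{lemma}[Decline of the target]\label{lem:decline}
For any real thresholds $c_0,\dots,c_n$ in \eqref{eq:rule}, any $j\ge1$ and any real $y$,
\begin{equation}\label{eq:convexorder}
 \EE(s_0-s_j+A_j-y)_+\le\EE(A_j-y)_+ .
\end{equation}
Consequently, the quantile rule satisfies $\EE Y_t\le m_n+M$ for all $t$.
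\end{lemma}
\begin{proof}
Fix a level $x$. Let $\tau$ be the first $k\le n$ with $c_k-A_k>x$, or $n$ if there is none. Delete $Q_{\tau+1},\dots,Q_{\tau+j}$ from the sequence $Q_1,Q_2,\dots$. Let $\Delta$ be the sum of the deleted terms, and let $\tilde s$ be the target computed from the remaining sequence. Since $\tau$ is a stopping time, $\tilde s$ and $\Delta$ are independent, with the laws of $s_0$ and $A_j$. Their joint law therefore does not depend on $x$.

On $\{s_0>x\}$, the term $k=\tau$ of $\tilde s$ exceeds $x$ and the earlier terms do not. The terms with $k\ge\tau$ equal $c_k-A_{k+j}+\Delta$. Since $\max_k(c_k-A_{k+j})=s_j-A_j$, we get $x<\tilde s\le s_j-A_j+\Delta$ on this event. Hence
\[
 \PP(s_j-A_j+y\le x<s_0)\le\PP(\tilde s-\Delta+y\le x<\tilde s).
\]
Integration over $x$ gives \eqref{eq:convexorder}.

Iterating $Y_t\le\max\{X_t,s_t\}$ from $X_1=0\le s_1$ yields
\begin{equation}\label{eq:stock}
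 Y_t\le\max_{0\le j<t}\{s_{t-j}-D[t-j,t-1]\}.
\end{equation}
By stationarity, $\EE Y_t-m_n\le\sum_{j\ge1}\EE(s_0-s_j-D[0,j-1])_+$. Take $y=j(\nu+\mu/2)$. By \eqref{eq:convexorder}, the $j$th term is at most
\[
 \EE(A_j-y)_++\EE(y-A_j-D[0,j-1])_+ .
\]
As $\mu>0$, Chernoff's bound shows that this is at most $Me^{-\epsilon j}$.
\end{proof}

\begin{lemma}[Nearly binding dates]\label{lem:near}
Let $(\phi_k)$ be a concave sequence on a finite interval of nonnegative integers, and let $V_k=\phi_k+W_k$. For $z\ge0$, the expected number of $k$ with $V_k\ge\max_jV_j-z$ is at most $M(1+z)^4$.
\end{lemma}
\begin{proof}
Split the interval at a maximizer of $\phi$ and reverse time on the right part. An index within $z$ of the overall maximum is within $z$ of the maximum of its own part. It therefore suffices to treat nondecreasing $\phi$, with a walk whose steps are distributed either as $\nu-Q$ or as $Q-\nu$. By the Berry--Esseen theorem there is an integer $w\le M(1+z)^2$ such that $w$ steps sum to at least $z+1$ with probability at least $1/3$.

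Set aside the last $w$ indices. If any other index $k$ is within $z$ of the maximum, then both events
\[
 F_k=\Bigl\{\max_{j\le k}V_j-V_k\le z\Bigr\},\qquad
 F_k'=\Bigl\{\max_{j\ge k+w}V_j-V_{k+w}\le z+w\bar q\Bigr\}
\]
occur. Neither involves the $w$ steps following $k$. Let $F_k''$ be the event that $F_k$ and $F'_k$ occur and that these $w$ steps sum to at least $z+1$. Then $\PP(F_k\cap F_k')\le3\PP(F_k'')$.

On $F_k''$ we have $V_{k+w}\ge\max_{j\le k}V_j+1$. Suppose $F_k''$ occurs at $k_1<\dots<k_p$ in one residue class modulo $w$. The values $V_{k_i+w}$ then rise by at least one each time, so $F'_{k_1}$ gives $p-1\le z+w\bar q$. The expected number in the statement is thus at most $w+3w(1+z+w\bar q)$ for each part.
\end{proof}

To look backward from a period $T$, put $R_k^T=D[T-k,T]-Q[T-k+n+1,T]$. The process $(R^T_k)_{k\ge0}$ has the same law as $(R_k)_{k\ge0}$.

\begin{lemma}[Attribution of backlog]\label{lem:attribution}
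Let $E_0,\dots,E_{N_0}$ be disjoint events such that $E_k$ is determined by $R_0,\dots,R_k$, and $R_k\ge y_k$ on $E_k$ for some constant $y_k$. Every policy satisfies, for all $N$,
\[
 \sum_{T=1}^{N+N_0}\EE B_T\ge\sum_{t=1}^N\sum_{k=0}^{N_0}\PP(E_k)\,\EE\bigl(y_k-Q[t+1,t+\min\{k,n\}]-Y_t\bigr)_+ .
\]
\end{lemma}
\begin{proof}
Let $E_k^T$ be the event $E_k$ evaluated on $R^T$, and let $t=T-k\ge1$. The capacity constraints give $X_{T+1}\le Y_t+Q[t+1,T]-D[t,T]$. On $E_k^T$ it follows that
\[
 B_T\ge\bigl(y_k-Q[t+1,t+\min\{k,n\}]-Y_t\bigr)_+ .
\]
The right side is known when $Y_t$ is chosen. The event $E_k^T$ involves only demands from period $t$ on and capacities after period $t+n$, so it is independent of the right side. For fixed $T$ these events are disjoint. Sum over $k$ and $T$ and take expectations.
\end{proof}

\subsection{A uniform additive guarantee}
\begin{theorem}\label{thm:main}
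Under Assumption A there is a constant $\kappa$, depending only on the laws of $D$ and $Q$, such that for all $h,b>0$ and all $n\ge0$,
\[
 h(m_n-\kappa)\le C_n\le C_n^{\mathrm q}\le h(m_n+\kappa).
\]
\end{theorem}
\begin{proof}
Scale costs so that $h=1$. Then $\ell(X_{t+1})=Y_t-D_t+rB_t$. We may assume $L_0\ge\log3$.

\emph{Step 1: reduction of the upper bound.} By Lemma~\ref{lem:decline}, it suffices to show that $\limsup_Tr\EE B_T\le M$ under the quantile rule. Iterating $Y_t\ge\min\{s_t,X_t+Q_t\}$ gives
\begin{equation}\label{eq:backlog}
 B_T\le\max_{0\le k<T}\bigl(D[T-k,T]-Q[T-k+1,T]-s_{T-k}\bigr)_++\bigl(D[1,T]-Q[1,T]\bigr)_+ .
\end{equation}
Since $\EE e^{\gamma(D-Q)/2}<1$, the mean of the last term tends to zero. For the same reason, the mean $u_k$ of the $k$th term in the maximum satisfies
\begin{equation}\label{eq:u}
 u_k=\EE(S_k-A_k-s_0)_+\le\EE(S_k-A_k)_+\le Me^{-\epsilon k}.
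\end{equation}
This proves the upper bound when $L\le L_0$. Moreover $\PP(U_k\ge c_k)\ge1/r$, so
\[
 m_n\le\sum_{k\le n}\EE(c_k-A_k)_+\le r\sum_{k\le n}\EE(U_k-A_k)_+\le r\sum_{k\ge0}\EE(S_k-A_k)_+\le Mr .
\]
As $C_n\ge0$, the lower bound also holds when $L\le L_0$. Assume from now on that $L\ge L_0$.

\emph{Step 2: backlog under the rule.} For $k\in\cI$, let $G_k=\max_{j\in\cI}(a_j-A_j)-(a_k-A_k)$. Lemma~\ref{lem:quantiles}(a) gives $A_k+s_0\ge a_k-v+G_k$. Conditioning on the capacities and using the same lemma, we get $ru_k\le M\EE e^{-\gamma G_k}$. Lemma~\ref{lem:near}, applied to the concave sequence $a_k-k\nu$, now yields
\[
 r\sum_{k\in\cI}u_k\le M\sum_{z=0}^\infty e^{-\gamma z}(2+z)^4\le M .
\]
The remaining $k<n$ contribute at most $M$ to $r\sum_ku_k$, by Lemma~\ref{lem:quantiles}(c).

Next consider $k\ge n$, where $S_k-A_k\le U_n-A_n$. If $n\notin\cA$, Lemma~\ref{lem:quantiles}(c) and \eqref{eq:u} give $ru_k\le M\min\{e^{-\epsilon L},re^{-\epsilon k}\}$. These bounds sum to at most $MLe^{-\epsilon L}+M$, which is bounded. If $n\in\cA$, use $s_t\ge c_n-Q[t+1,t+n]$. The maximum over $k\ge n$ in \eqref{eq:backlog} is then at most $(\sup_{k\ge n}R_k^T-c_n)_+$. Its mean is $\EE(U_n-c_n)_+\le M/r$, by Lemma~\ref{lem:quantiles}(a). This proves the upper bound.

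\emph{Step 3: two families of disjoint events.} Let $\cG$ consist of every $p$th element of $\cI$, counted downward from and including the largest; the constant $p$ is chosen below. Put $F_k=\{S_k>a_k-v\}$. For $j<k$ in $\cI$, bound the indicator of $F_k$ by $e^{\gamma(S_k-a_k+v)/2}$. Parts (a) and (b) of Lemma~\ref{lem:quantiles} give
\[
 r\PP(F_j\cap F_k)\le r\EE\bigl[e^{\gamma(S_j-a_j+v)/2};F_j\bigr]\,e^{(k-j)(\Lambda(\gamma/2)-\Lambda(\gamma)/2)}\le Me^{-\epsilon(k-j)},
\]
because $\Lambda$ is strictly convex. For a sufficiently large constant $p$, the disjoint events
\[
 E_k=F_k\setminus\bigcup_{j\in\cG,\,j<k}F_j,\qquad k\in\cG,
\]
therefore each have probability at least $3/r$. They form the first family, with $y_k=a_k-v$.

If $n\in\cA$, we use a second family, with $y_k=a_n-v$. For $k\ge n$, let $E_k'$ be the event that $k$ is the first index $j\ge n$ with $R_j>a_n-v$. These events have total probability $\PP(U_n>a_n-v)\ge4/r$. Keep finitely many of them, with total probability at least $3/r$.

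\emph{Step 4: the lower bound.} Let $\underline s_t$ be the maximum of $a_k-v-Q[t+1,t+k]$ over $k\in\cG\cup(\cA\cap\{n\})$. Moving $k\in\cI$ up to the next point of $\cG$ lowers $a_k-A_k$ by at most $p\bar q$. Hence $\EE\underline s_t\ge m_n-M$, by Lemma~\ref{lem:quantiles}(c). Apply Lemma~\ref{lem:attribution} to each family, with empty events at unused indices, and add. For a fixed $N_0$ and any policy,
\[
 \frac{2r}3\sum_{T=1}^{N+N_0}\EE B_T\ge\sum_{t=1}^N\EE(\underline s_t-Y_t)_+ .
\]
Since $b=r-1\ge2r/3$, the expected cost of the first $N+N_0$ periods is at least
\[
 \sum_{t=1}^N\EE\bigl[Y_t-D_t+(\underline s_t-Y_t)_+\bigr]\ge N(m_n-M-\mu).
\]
Divide by $N+N_0$ and let $N\to\infty$.
\end{proof}

\section{Classification of information horizons}\label{sec:phase}
\subsection{Three cost regimes}
Theorem~\ref{thm:main} reduces the optimal cost to the expected maximum of a random walk plus a deterministic sequence. We now evaluate that maximum.

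\begin{theorem}\label{thm:phase}
Under Assumption A there is a constant $\omega$ such that the following hold as $L\to\infty$, uniformly over $n$ in each range. The constants are those of \eqref{eq:constants}, and $\nc=\xc L$.
\begin{enumerate}
\item[(i)] If $n\le\nc-\omega\sqrt{L\log L}$, then
\[
 C_n/h=L/\gamma-\pi n+O(1).
\]
\item[(ii)] If $|n-\nc|\le\omega\sqrt{L\log L}$, then, with $\xi$ standard normal,
\[
 C_n/h=L/\beta+\EE\Bigl(\sigma\sqrt{(\xc-x_*)L}\;\xi-\pi(n-\nc)\Bigr)_++O(L^{1/3}).
\]
\item[(iii)] If $n\ge\nc+\omega\sqrt{L\log L}$, then
\[
 C_n/h=L/\beta+(\zeta+o(1))L^{1/3}.
\]
The optimal costs of any two horizons in this range differ by $O(h)$.
\end{enumerate}
In particular, $C_n/h=\max\{L/\gamma-\pi n,\,L/\beta\}+O(\sqrt L)$ uniformly in $n\ge0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:quantiles}(c), $C_n/h=\EE\max_{k\in\cA}(a_k-A_k)+O(1)$. From \eqref{eq:shape} and \eqref{eq:a},
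\begin{equation}\label{eq:terms}
 a_n-A_n=L/\beta-\pi(n-\nc)+W_n+\nu-\pi,\qquad a_k-A_k\le L/\beta+W_k+\nu\quad(k\in\cI).
\end{equation}
Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
 \EE(W_j-W_k-y)_+\le M\sqrt L\,e^{-\epsilon y^2/L}\qquad(0\le j,k\le x_1L,\ y\ge0).
\end{equation}

\emph{Short windows.} In case (i) the date $n$ is active, and $\EE(a_n-A_n)=L/\gamma-\pi n+O(1)$. By \eqref{eq:terms} and \eqref{eq:hoeffding}, the dates in $\cI$ raise the expected maximum by at most $ML^{3/2}e^{-\epsilon\omega^2\log L}$. This is bounded when $\omega$ is large, which proves (i).

\emph{The interior maximum.} In cases (ii) and (iii), \eqref{eq:shape} shows that $\cI$ contains all $k$ with $|k-k_*|\le\epsilon L$. Write
\[
 \max_{k\in\cI}(a_k-A_k)=a_{k_*}-A_{k_*}+\Gamma,\qquad
 \Gamma=\max_{j:\,k_*+j\in\cI}\{\delta_j+W_{k_*+j}-W_{k_*}\}\ge0,
\]
where $\delta_j=a_{k_*+j}-a_{k_*}-j\nu$. Here $a_{k_*}-A_{k_*}=L'/\beta+W_{k_*}+O(1)$, and $f''\le-\epsilon$ gives $\delta_j\le1-\epsilon j^2/L$.

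Put $j=\lfloor uL^{2/3}\rfloor$ and divide the expression in braces by $L^{1/3}$. By Taylor's formula and Donsker's theorem, it converges in law on compact $u$-intervals to
\[
 \sigma\mathcal W(u)-\frac{d^3}{2\Lambda''(\beta)}\,u^2 .
\]
Brownian scaling shows that the maximum of this process over $\mathbb R$ has mean $\zeta$. To pass to expectations, let $\Gamma_i$ be the maximum defining $\Gamma$ restricted to $iL^{2/3}\le|j|<(i+1)L^{2/3}$. Hoeffding's maximal inequality gives
\begin{equation}\label{eq:blocks}
 \PP(\Gamma_i>1+zL^{1/3})\le2\exp\{-\epsilon(z+i^2)^2/(i+1)\}\qquad(i\ge0,\ z\ge0).
\end{equation}
Thus blocks with large $i$ are negligible and $\Gamma/L^{1/3}$ is uniformly integrable. It follows that $\EE\Gamma=(\zeta+o(1))L^{1/3}$. Integrating \eqref{eq:blocks} also shows that the indices $|j|>\epsilon L$ add only $O(1)$ to $\EE\Gamma$. Hence $\EE\Gamma$ varies by $O(1)$ as $n$ ranges over cases (ii) and (iii).

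\emph{Comparison with the last date.} If $n\in\cA$, then \eqref{eq:terms} gives
\[
 C_n/h=L'/\beta+\EE\max\{\Gamma,\Xi\}+O(1),\qquad \Xi=W_n-W_{k_*}-\pi(n-\nc)+(L-L')/\beta .
\]
If $n\notin\cA$, the same formula holds with $\Xi$ omitted. In case (iii) with $n\in\cA$, \eqref{eq:hoeffding} gives $\EE\Xi_+=O(1)$ for large $\omega$. Therefore $C_n/h=L'/\beta+\EE\Gamma+O(1)$ throughout case (iii), which proves both of its assertions.

In case (ii) the date $n$ is active, and $0\le\max\{\Gamma,\Xi\}-\Xi_+\le\Gamma$. The difference $W_n-W_{k_*}$ is a sum of $(\xc-x_*)L+O(\sqrt{L\log L})$ centered bounded iid terms. By the mean central limit theorem \cite{Esseen}, such a sum is within $L^1$-Wasserstein distance $O(1)$ of the centered normal law with the same variance. Replacing it by $\sigma\sqrt{(\xc-x_*)L}\,\xi$ changes $\EE\Xi_+$ by $O(\sqrt{\log L})$. Since $L-L'=O(\log L)$, (ii) follows. The last assertion combines the three cases.
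\end{proof}

\subsection{Economic mechanism}
Stock protects against two kinds of shortage. The first is a long run of high demand, joined by low capacity beyond the window. Against this risk, an unannounced capacity counts only at its certainty equivalent $-\gamma^{-1}\log\EE e^{-\gamma Q}=\nu-\pi$. An announced capacity counts at its realized value, whose mean is $\nu$. Each additional period of notice therefore releases the risk premium $\pi$, and the average stock required is about $L/\gamma-\pi n$.

The second is a surge of demand alone, lasting about $x_*L$ periods while capacity is typical. It requires a stock of about $L/\beta$, and no capacity forecast warns of it. The same stock covers both risks, so the target follows the larger requirement. They cross at $\nc$. There the date that typically determines the target jumps from the end of the window back to about $x_*L<\nc$.

Beyond the transition, about $L^{2/3}$ dates near $x_*L$ compete to determine the target. Announced capacity fluctuates by about $L^{1/3}$ over that many periods, and the planner must cover the worst date. This explains the cost $h\zeta L^{1/3}$ of capacity variability that no amount of notice removes.

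\paragraph{Advance orders.} Theorems~\ref{thm:main} and~\ref{thm:phase} also cover partial advance demand information. Suppose an additional bounded demand $P_t\ge0$ is announced together with $Q_t$, the pairs $(P_t,Q_t)$ being iid and independent of $(D_t)$. Measure $Y_t$ net of $P_t$ and replace $Q_t$ by $Q_t-P_t$. The proofs use only three constraints: $Y_t\le X_t+Q_t$ for every policy, and $\min\{s_t,X_t+Q_t\}\le Y_t\le\max\{X_t,s_t\}$ for the rule. All three survive the replacement, and nonnegativity of capacity is not otherwise used. Both theorems therefore hold whenever $Q-P$ satisfies Assumption A apart from its sign. In particular, capacity itself may be constant.

\section{Decision costs of ordered rules}\label{sec:order}
Let $K_n$ be the infimum of the average cost over ordered target functions, minus $C_n$. Let $I_n=C_0-C_n$ be the value of the window. These are rolling-horizon counterparts of the two quantities compared by Wang and Dong \cite[Section 5]{WD}, which coincide in their reversal regions. Here they separate.

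\begin{proposition}[Value retained by ordered rules]\label{prop:order}
Under Assumption A, for all $h,b>0$ and $n\ge0$,
\[
 K_n\le2\kappa h,\qquad I_n\ge h\bigl(\pi\min\{n,\nc/2\}-M\bigr).
\]
Hence $K_n/I_n=O(1/\min\{n,L\})$ as $\min\{n,L\}\to\infty$.
\end{proposition}
\begin{proof}
The quantile rule is ordered, so Theorem~\ref{thm:main} bounds $K_n$. For large $L$, apply Theorem~\ref{thm:phase}(i) at the horizons $0$ and $\min\{n,\lfloor\nc/2\rfloor\}$, and use monotonicity of $C_n$. For bounded $L$ the second bound follows from $I_n\ge0$.
\end{proof}

The constant $\kappa$ may be large when $\mu$ is close to $\nu$. We therefore add an explicit bound that needs neither spare capacity nor light tails. It concerns the normalized discounted cost $(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\EE\ell(X_{t+1})$, again with $X_1=0$.

\begin{proposition}[General demand and utilization]\label{prop:general}
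Replace Assumption A by $0<\mu<\infty$ and $0\le Q\le\bar q$. Let $Q'$ be an independent copy of $Q$, and choose $\lambda>0$ with $\rho=\EE e^{\lambda(Q-Q'-D)}<1$; every sufficiently small $\lambda$ qualifies. For all $h,b>0$, $\alpha\in(0,1)$ and $n\ge1$, some ordered target function has normalized discounted cost within
\[
 \frac h\lambda\log\Bigl(1+\frac{n\rho}{1-\rho}\Bigr)
\]
of the optimum.
\end{proposition}
\begin{proof}
We take the targets of the relaxed problem in which stock may be discarded. Its Bellman equation is
\[
 J(y,q)=\EE\ell(y-D)+\alpha\,\EE\min_{y'\le y-D+q_1}J(y',q_2,\dots,q_n,Q).
\]
Value iteration from zero converges to a solution that is convex and of linear growth in $y$. Its right derivative $g$ satisfies
\begin{equation}\label{eq:g}
 g(y,q)=\EE\ell'_+(y-D)+\alpha\,\EE\min\{0,\,g(y-D+q_1,q_2,\dots,q_n,Q)\}.
\end{equation}
This is the derivative recursion given by \cite[Lemma 3.1]{WD}, with the positive-part term removed. The right side is a contraction in the supremum norm.

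Consider the coordinates $z_k=y+q_1+\dots+q_k$, $0\le k\le n$. The next state in \eqref{eq:g} is $(z_1-D,\dots,z_n-D,z_n+Q-D)$, so iteration shows that $g$ is nondecreasing in $(z_0,\dots,z_n)$. It also shows that $g\le h$, that $g\le-b$ for $y<0$, and that $g\to h$ as $y\to\infty$. Thus $\hat s(q)=\min\{y:g(y,q)\ge0\}$ is finite and nonnegative, and
\begin{equation}\label{eq:lipschitz}
 \hat s(q)-\hat s(q')\le\max_{0\le k\le n}\sum_{i=1}^k(q_i'-q_i).
\end{equation}
Each inequality in \eqref{eq:ordered} is a special case of \eqref{eq:lipschitz}, so $\hat s$ is ordered.

Write $J_t(y)=J(y,Q_{t+1},\dots,Q_{t+n})$. By telescoping, the discounted cost of any policy equals the relaxed value plus the discounted expected sum of the nonnegative regrets $J_t(Y_t)-\min_{y\le X_t+Q_t}J_t(y)$. Now use the targets $\hat s_t$ in the original system. The regret vanishes if $X_t\le\hat s_t$. Otherwise it is $J_t(X_t)-J_t(\hat s_t)\le h(X_t-\hat s_t)$. It remains to bound $\EE(X_t-\hat s_t)_+$.

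Inequality \eqref{eq:stock} holds for any nonnegative targets. Together with \eqref{eq:lipschitz}, it gives
\[
 (X_t-\hat s_t)_+\le\sup_{j\ge1}\max_{1\le k\le n}\bigl(Q[t+1,t+k]-Q[t-j+1,t-j+k]-D[t-j,t-1]\bigr)_+ .
\]
After cancellation, the two capacity sums are disjoint and have $\min\{j,k\}$ terms each. Since $\EE e^{\lambda(Q-Q')}\ge1$, the expression in parentheses has exponential moment at most $\rho^j$ at $\lambda$. Hence $\EE e^{\lambda(X_t-\hat s_t)_+}\le1+n\rho/(1-\rho)$, and Jensen's inequality completes the proof.
\end{proof}

The proof also identifies the source of target reversals. The conjectured order holds exactly when stock can be discarded, so a reversal requires stock to be stranded above a falling target. The order itself limits how fast a target can fall, which keeps the stranded stock small.

\section{Conclusion}\label{sec:conclusion}
Under Assumption A, $n+1$ one-dimensional quantiles solve the average-cost ACI problem up to $O(h)$, whatever the backlog cost and horizon. For large $b/h$ the value of information is, to leading order, the risk premium of capacity per announced period until the critical horizon $\xc\log(1+b/h)$. Past a transition of smaller width, all further notice is worth $O(h)$. Temporal ordering can fail for optimal targets, yet imposing it costs only $O(h)$ in this model.

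We have not computed the best constant $\kappa$ or its dependence on utilization, and Theorem~\ref{thm:phase} is an asymptotic statement for fixed demand and capacity laws. Correlated capacities, noisy announcements and the value of ACI under heavy-tailed demand are not covered.

\appendix
\section{Quantile calculations}\label{app:quantiles}
We verify \eqref{eq:shape} and prove Lemma~\ref{lem:quantiles}. Throughout, $L$ is sufficiently large. Under $\PP_\theta$ the demands are iid with density $e^{\theta D-\Lambda(\theta)}$ relative to their original law.

\subsection{The deterministic profile}\label{app:profile}
We have $H(0)=0$ and $H'(\theta)=\theta\Lambda''(\theta)>0$ for $\theta>0$. The expression minimized in \eqref{eq:f} has $\theta$-derivative $(xH(\theta)-1)/\theta^2$. Its unique minimizer is therefore $\theta=\theta(x)=H^{-1}(1/x)$, and
\begin{equation}\label{eq:fprime}
 f(x)+\nu x=x\Lambda'(\theta),\qquad f'(x)=\frac{\Lambda(\theta)}\theta-\nu,\qquad f''(x)=-\frac{H(\theta)^3}{\theta^3\Lambda''(\theta)} .
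\end{equation}
Since $H(\beta)=\beta d$, we have $\theta(x_*)=\beta$. This gives $x_0<x_*<x_\gamma$ and the three values at $x_*$ in \eqref{eq:shape}.

The choice $\theta=\gamma$ in \eqref{eq:f} gives the line $1/\gamma-\pi x$. At $x_*$ this line strictly exceeds $f(x_*)=1/\beta$. At $x_\gamma$ it equals $f(x_\gamma)<1/\beta$. It takes the value $1/\beta$ at $\xc$, so $x_*<\xc<x_\gamma$. Lemma~\ref{lem:quantiles}(b) follows from \eqref{eq:fprime}, because $\Lambda(\theta)/\theta$ is increasing.

\subsection{Active dates}
Let $k\in\cI$ and $\theta=\theta((k+1)/L')\in[\gamma,\theta_1]$. We use the change of measure of Bahadur and Rao \cite{BR}. By \eqref{eq:fprime}, $S_k$ has mean $a_k$ under $\PP_\theta$, and $\theta a_k-(k+1)\Lambda(\theta)=L'$. Hence
\[
 r\PP(S_k>a_k+y)=\sqrt L\;\EE_\theta\bigl[e^{-\theta(S_k-a_k)};\,S_k-a_k>y\bigr].
\]
On $[\gamma,\theta_1]$ the tilted variance is bounded away from zero and the tilted third moment is bounded. Also $k+1$ is of order $L$. The Berry--Esseen theorem therefore shows that $S_k$ falls in any unit interval with $\PP_\theta$-probability at most $M/\sqrt L$. It also gives
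\[
 \PP_\theta(-v<S_k-a_k\le0)\ge(\epsilon v-M)/\sqrt L\qquad(0\le v\le\sqrt L).
\]
The second estimate yields $r\PP(S_k>a_k-v)\ge4$ for a large constant $v$. Summing the first over unit intervals yields $r\PP(S_k>a_k+y)\le Me^{-\theta y}$. For $y\ge-v$ this is at most $Me^{-\gamma y}$ after enlarging $M$.

For the last date we use the Cram\'er--Lundberg bounds \cite[Section XIII.5]{Asmussen}: since $\EE e^{\gamma(D-Q)}=1$ and the moment generating function is finite near $\gamma$,
\[
 \epsilon e^{-\gamma x}\le\PP(Z>x)\le e^{-\gamma x}\qquad(x\ge0).
\]
The upper bound is trivially valid for $x<0$. Conditioning on $S_n$ gives, for every $n$ and every real $y$,
\begin{equation}\label{eq:last}
 \epsilon e^{-\gamma y}\,\PP_\gamma(S_n\le a_n+y)\le r\PP(U_n>a_n+y)\le e^{-\gamma y}.
\end{equation}
If $n\in\cA$, then $a_n-\EE_\gamma S_n=(L-(n+1)H(\gamma))/\gamma\ge L(1-x_1/x_\gamma)/\gamma$, while the tilted variance of $S_n$ is $O(L)$. For fixed $v$ and large $L$, Chebyshev's inequality gives $\PP_\gamma(S_n\le a_n-v)\ge1/2$. At $y=-v$ the left side of \eqref{eq:last} is then at least 4, provided $v$ is large. This proves Lemma~\ref{lem:quantiles}(a).

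\subsection{Inactive dates}
Let $k\in\{0,\dots,n\}\setminus\cA$. Either $k+1>x_1L$, in which case put $\theta=\gamma$, or $k<n$ and $k+1<x_0L$, in which case put $\theta=\theta_1$. Extend \eqref{eq:a} by $a_k=(L+(k+1)\Lambda(\theta))/\theta$. Chernoff's bound, or \eqref{eq:last} if $k=n$, gives $r\PP(U_k>a_k+y)\le e^{-\gamma y}$ for $y\ge0$. Consequently
\begin{equation}\label{eq:crude}
 0\le c_k\le a_k\le M(L+k),\qquad r\EE(U_k-c_k)_+\le a_k+1/\gamma .
\end{equation}
In the first case, $a_k-(k+1)\nu=L/\beta-\pi(k+1-\xc L)$. In the second, $a_k-(k+1)\nu\le Lf(x_0)$, since $\Lambda(\theta_1)>\nu\theta_1$. As $x_1>\xc$ and $f(x_0)<1/\beta$, there is a constant $\epsilon_0>0$ such that in both cases
\[
 a_k-k\nu\le L/\beta-3\epsilon_0(L+k).
\]

Choose the reference date $j=n$ if $n+1\le\xc L$, and $j=k_*$ otherwise. Then $j\in\cA$, and part (a) with \eqref{eq:a} gives $c_j-j\nu\ge L/\beta-M\log L$. The event
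\[
 \Omega_k=\{c_j-A_j\ge a_k-A_k+\epsilon_0(L+k)\}
\]
can therefore fail only if $W_k-W_j>\epsilon_0(L+k)$. Since $|k-j|\le M(L+k)$, Hoeffding's inequality gives $\PP(\Omega_k^c)\le e^{-\epsilon(L+k)}$.

On $\Omega_k$ the term $c_k-A_k$ is below $c_j-A_j$. On $\Omega_k^c$ it exceeds that term by at most $M(L+k)$. Summing over inactive $k$ gives $m_n=\EE\max_{k\in\cA}(c_k-A_k)+O(1)$, and part (a) allows us to replace $c_k$ by $a_k$.

Finally, $A_k+s_0$ is at least $a_k+\epsilon_0(L+k)$ on $\Omega_k$, and is always at least $c_k$. Since $U_k$ is independent of $Q_1,\dots,Q_n$, \eqref{eq:crude} gives
\[
 r\EE(U_k-A_k-s_0)_+\le\gamma^{-1}e^{-\gamma\epsilon_0(L+k)}+M(L+k)\,\PP(\Omega_k^c)\le Me^{-\epsilon(L+k)} .
\]
This proves Lemma~\ref{lem:quantiles}(c).

\end{document}
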